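\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\supp}{supp}

\title{Nonregular Equations $ax+by=cz$ with\\ Finite Four-Colour Rado Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-colour Rado number $R_k(\E)$ of an equation $\E$ is the least $n$ for which every $k$-colouring of $\{1,\dots,n\}$ has a monochromatic solution. Many nonregular equations $ax+by=cz$ have finite $R_3$, but none was known to have finite $R_4$. We prove that infinitely many do. Let $\ph$ be the golden ratio. There are a positive integer $M$ and an $\varepsilon>0$ such that $x/u+y/v=z/(u+v)$ has $R_4<\infty$ and $R_5=\infty$ whenever $u,v$ are coprime positive integers, $M\mid v$, and $1/\ph-\varepsilon<v/u<1/\ph$. Hence the best constant in Rado's boundedness conjecture for three variables is at least $5$. The proof separates the dependence of a colouring on divisibility from its dependence on size, and rules out each in turn. The constant $\varepsilon$ comes from a compactness argument and is not computed.
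\end{abstract}

\section{Introduction}
Before a Rado number can be computed, it must be finite. In this paper, we show that a linear equation in three variables can force a monochromatic solution in every four-colouring without doing so in every finite colouring.

\subsection{Combinatorial context}
For positive integers $a,b,c$, write $\E(3,0;a,b,c)$ for the equation $ax+by=cz$. A colouring is \emph{good} for an equation $\E$ if it has no monochromatic solution. The \emph{Rado number} $R_k(\E)$ is the least $n$ such that $\{1,\dots,n\}$ has no good $k$-colouring, and is $\infty$ if there is no such $n$. The equation is \emph{$k$-regular} if $R_k(\E)<\infty$. By compactness, this means that the positive integers have no good $k$-colouring. It is \emph{regular} if it is $k$-regular for all $k$. Otherwise, the largest such $k$ is its \emph{degree of regularity}.

\begin{theorem}[Rado \cite{rado}]
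A homogeneous linear equation $\sum a_ix_i=0$ with nonzero integer coefficients is regular if and only if some nonempty subset of the coefficients sums to zero.
\end{theorem}

Rado's boundedness conjecture asks for a number $\Delta(m)$ such that every $\Delta(m)$-regular equation in $m$ variables is regular. In 2006, Fox and Kleitman \cite{fk} proved that one can take $\Delta(3)=24$. Alexeev and Tsimerman \cite{at} and Golowich \cite{golowich} gave equations of every degree of regularity $k$, using $k+1$ variables. For three variables, the evidence has been largely computational.
\begin{itemize}
\item In 2022, Chang, De Loera, and Wesley \cite{cdw} determined the degree of regularity of $\E(3,0;a,b,c)$ for $a,b,c\le5$. They recorded that no nonregular three-variable equation was known to be $4$-regular.
\item In 2025, Ahmed, Zaman, and Bright \cite{azb} computed many finite values of $R_3(\E(3,0;a,a,b))$. They proved general lower bounds using colourings built from intervals and divisibility conditions, and left four colours for future work.
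\end{itemize}
To our knowledge, it has remained open whether $\Delta(3)=4$ suffices.

\subsection{Our contributions}
For coprime positive integers $u,v$, put $w=u+v$ and let $\E_{u,v}=\E(3,0;vw,uw,uv)$. This is the equation
\[
\frac xu+\frac yv=\frac z{u+v}.
\]
It is not regular, since $uv$ is smaller than both other coefficients. Let $\ph=(1+\sqrt5)/2$.

\begin{theorem}\label{th:main}
There are a positive integer $M$ and an $\varepsilon>0$ with the following property. If $u,v$ are coprime positive integers, $M\mid v$, and $1/\ph-\varepsilon<v/u<1/\ph$, then
\[
R_4(\E_{u,v})<\infty\qquad\text{and}\qquad R_5(\E_{u,v})=\infty .
\]
\end{theorem}

Thus infinitely many three-variable equations have degree of regularity exactly $4$, and $\Delta(3)\ge5$. When negative integers are also coloured, no condition on $v/u$ is needed.

\begin{theorem}\label{th:signed}
There is a positive integer $M$ such that, for all coprime positive integers $u,v$ with $M\mid v$, every $4$-colouring of $\Z\setminus\{0\}$ has a monochromatic solution to $\E_{u,v}$.
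\end{theorem}

Neither the divisibility condition nor the endpoint $1/\ph$ can be dropped from Theorem~\ref{th:main}.

\begin{proposition}\label{prop:col}
Let $u,v$ be coprime positive integers.
\begin{itemize}
\item[(a)] If $1/2\le v/u\le1$, then $R_5(\E_{u,v})=\infty$.
\item[(b)] If $1/\ph<v/u\le1$, then $R_4(\E_{u,v})=\infty$.
\item[(c)] If $5\nmid uvw$, then $R_4(\E_{u,v})=\infty$.
\end{itemize}
\end{proposition}

The colouring in (b) depends only on size, and the colouring in (c) only on divisibility. The main difficulty is to exclude colourings that mix the two, as those of \cite{azb} do. Theorem~\ref{th:signed} rests on four ratios, one of them negative, that must receive distinct colours. It implies that a good colouring of the positive integers depends substantially on size. When $v/u$ is near $1/\ph$, we show that this forces a structure close to the colouring in (b), and that this structure is impossible for $v/u<1/\ph$.

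Several ingredients have precedents. Forbidden ratios are used in \cite{afg,at}, solutions with a negligible variable in \cite{golowich}, and measurable colourings with two independent periods in \cite{afg}. Our limit construction is a variant of Szegedy's limits of functions on groups \cite{szegedy}, which are related to Green's regularity lemma \cite{green}. Lemma~\ref{lem:product} is inspired by the argument of Burr, Erd\H os, and Lov\'asz \cite{bel} on products of graphs containing cliques. We prove the versions that we need.

\section{Preliminary Results}

\subsection{The equation and its good colourings}
Put $t=v/u$, $\alpha=1+t$, and $\beta=1+1/t$. Then $\alpha+\beta=\alpha\beta$, and $\E_{u,v}$ reads
\[
z=\alpha x+\beta y .
\]

\begin{proof}[Proof of Proposition~\ref{prop:col}]
Parts (a) and (b) are cases of \cite[Lemma 3.1]{cdw}. For $t\le1$, a positive solution has $\alpha<z/\max(x,y)\le\alpha\beta$. Hence $\lfloor\log_\alpha x\rfloor\bmod k$ is good when $\alpha\beta\le\alpha^{k-1}$. This holds for $k=5$ if $t\ge1/2$, and for $k=4$ if $t>1/\ph$.

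In (c), $t\equiv1,2$ or $3\pmod5$, so no nonempty subsum of $\alpha,\beta,-1$ vanishes modulo $5$. Rado's colouring by the last nonzero digit in base $5$ is then good.
\end{proof}

\subsection{Forbidden ratios}
Put $e_1=-t$, $e_2=\beta$, and $e_3=1/\alpha$, with indices modulo $3$, so that $e_1e_2e_3=-1$. As rational functions of $t$, they generate a group $\Gamma\cong\Z/2\times\Z^2$. Write $\Gamma^k$ for its subgroup of $k$th powers. The following triples $(x,y,z)$ are solutions for every $t$:
\begin{align*}
S_1&=(1,e_1,0),& S_2&=(0,1,e_2),& S_3&=(e_3,0,1),\\
S_1'&=(e_3,e_3,e_2),& S_2'&=(e_3,e_1,e_1),& S_3'&=(e_2,e_1,e_2).
\end{align*}
Their multiples by elements of $\Gamma$ are called \emph{formal solutions}. Any two of $1,e_1,e_2,e_3$ are the only nonzero values in one of the six triples. The triple $S_j'$ has equal entries in the two positions where $S_j$ is nonzero. Its remaining entry is $m_j=e_{j+1}/e_{j+2}$ times these.

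Define homomorphisms $\psi_i\colon\Gamma\to\Z/4$ by
\[
\psi_i(e_i)=2,\qquad\psi_i(e_{i+1})=1,\qquad\psi_i(e_{i+2})=-1 .
\]
A \emph{pattern of type $i$} is a $4$-colouring of $\Gamma$ whose classes are the fibres of $\psi_i$. If $k\ne i$, then $-e_k\in\ker\psi_k$ and $\psi_i(-e_k)$ is odd. Thus every fibre of $\psi_k$ meets every fibre of $\psi_i$.

\begin{lemma}\label{lem:tile}
Suppose that a $4$-colouring of $\Gamma$ gives distinct colours to $\gamma,e_1\gamma,e_2\gamma,e_3\gamma$ for every $\gamma$. Then it is $\Gamma^4$-invariant. If, in addition, none of the solutions $(\alpha^{-2}\gamma,\beta^{-2}\gamma,\gamma)$ is monochromatic, then it is a pattern.
\end{lemma}

\begin{proof}
Let $A$ be a colour class and $f=1_A-1/4$. Let $T_j$ be the shift by $e_j$, and put $\Pi=T_1T_2T_3$, so that $\Pi^2=1$. The points $\gamma,\gamma/e_1,\gamma/e_2,\gamma/e_3$ also have distinct colours. Hence $\sum T_jf=\sum T_j^{-1}f=-f$. The elementary symmetric functions of the $T_j$ therefore act on $f$ as $-1,-\Pi,\Pi$, which gives
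\[
(T_j+1)(T_j^2-\Pi)f=0 .
\]
Thus the integer-valued function $g=(T_j^4-1)f$ satisfies $T_jg=-g$. Then $2g=(T_j^8-1)f$ takes values in $[-1,1]$, so $g=0$. This proves the invariance.

Expand $f$ in characters of the finite group $\Gamma/\Gamma^4$. For each character that occurs, its values at $e_1,e_2,e_3$ are the three roots of $(X+1)(X^2\mp1)$. It is therefore $\lambda_k^{\pm1}$ or $\lambda_k^2$ for some $k$, where $\lambda_k=(\sqrt{-1})^{\psi_k}$.

The function $1_A(\gamma)+1_A(-\gamma)$ is then constant on the four cosets of $\pm\Gamma^2$, and its four values sum to $2$. A value $2$ would give a monochromatic $(\alpha^{-2}\gamma,\beta^{-2}\gamma,\gamma)$. So $A\cup-A$ is a union of two cosets, that is, a fibre of some $\lambda_i^2$.

The function $h(\gamma)=1_A(\gamma)-1_A(-\gamma)$ is a combination of the $\lambda_k^{\pm1}$ and satisfies $\lambda_i^2h=\pm h$. For $k\ne i$, the character $\lambda_i^2\lambda_k^{\pm1}$ equals $1$ at $e_k$, so it does not occur in $h$. Hence only $\lambda_i^{\pm1}$ occur in $h$. It follows that $1_A$ is a function of $\psi_i$, and $A$ is one fibre. Disjoint classes must have the same $i$.
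\end{proof}

\subsection{Measurable colourings}
A \emph{module} will mean a second countable locally compact abelian group on which $\Z[t,1/t,1/\alpha]$ acts by continuous endomorphisms. It carries Haar measure, normalized to mass $1$ in the compact case. A triple $(f,g,h)$ of nonnegative Borel functions is \emph{free} if
\[
\iint f(x)g(y)h(\alpha x+\beta y)\,dx\,dy=0 .
\]
Sets are identified with their indicators, and a set $E$ is free if $(E,E,E)$ is. The support $\supp E$ consists of the points all of whose neighbourhoods meet $E$ in positive measure. A point is \emph{generic} if it avoids a suitable $\Gamma$-invariant null set.

\begin{lemma}\label{lem:clean}
Given countably many Borel sets in a module, one can delete a null set from each so that each lies in its support and the following holds. A free triple of these sets has no solution in which two variables lie in their sets and the third lies in the support of its set.
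\end{lemma}

\begin{proof}
This is Steinhaus's argument. Averages over shrinking neighbourhoods converge locally in $L^1$. Passing to a subsequence, we obtain symmetric compact neighbourhoods $B_k$ of $0$ with this property: for each given $E$, almost every $x\in E$, and every $\gamma\in\Gamma$, the density of $E$ in $x+\gamma B_k$ tends to $1$. Keep only these $x$.

Dilating the three sets by $\alpha,\beta,-1$ turns the equation into $X+Y+Z=0$. If $X$ and $Y$ are retained points, then the convolution of their sets, restricted to compact neighbourhoods, is positive at $X+Y$. By continuity it is positive nearby. Freeness makes the third set null near $Z$.
\end{proof}

We always make these deletions, and use the lemma without further mention. For a function, we apply it to the set where the function is positive, and set the function to zero elsewhere.

\subsection{Construction of limits}
Let $t_n\to t_\infty>0$, and suppose that countably many sequences $(f_n)$ of measurable functions $\R\to[0,1]$ are given. Limits in $n$, and the phrase ``most $n$'', refer to a fixed nonprincipal ultrafilter. Let ${}^*\R$ be the ultrapower, $O$ its finite elements, and $o$ its infinitesimals. Let $t$ act on ${}^*\R$ as multiplication by $(t_n)$. Write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$.

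For $\theta=(\theta_n)\in{}^*\R$, let $F_\theta$ be the weak-$*$ limit of $f_n(r)\ee(-\theta_nr)$. By the Riemann--Lebesgue lemma, frequencies that differ modulo $O$ are asymptotically orthogonal. For such frequencies, Bessel's inequality gives $\sum_\theta\int_I|F_\theta|^2\le|I|$ on each bounded interval $I$. Thus only countably many classes modulo $O$ have $F_\theta\ne0$.

Choose a countable $\Q$-subspace $V\subset{}^*\R$ with $V\cap O=0$, such that $V+O$ is $\Gamma$-invariant and contains these classes for all the given sequences. We may require $V$ to contain one prescribed infinite element. Let $G$ be the compact dual of the discrete group $V\cong(V+O)/O$. Then $\R\times G$ is the dual of $(V+O)/o\cong\R\times V$, so both $G$ and $\R\times G$ are modules. The \emph{limit} of $(f_n)$ is
\[
F(r,\xi)=\sum_{\theta\in V}F_\theta(r)\theta(\xi).
\]
The next lemma is proved in Appendix~\ref{app:limit}.

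\begin{lemma}\label{lem:limit}
The construction has the following properties.
\begin{itemize}
\item[(a)] Each $\gamma\in\Gamma$ acts by $\gamma(r,\xi)=(\gamma(t_\infty)r,\ \gamma\xi+\iota_\gamma(r))$, where $\iota_\gamma\colon\R\to G$ is a continuous homomorphism. If $|\gamma(t_\infty)|\ne1$, then $\gamma$ is ergodic on $G$.
\item[(b)] We have $0\le F\le1$. A linear inequality between the sequences that holds on an interval, outside sets of measure tending to $0$, holds almost everywhere over that interval for the limits. If $F$ is an indicator depending only on $r$, then $f_n\to F$ locally in $L^1$.
\item[(c)] If $(f_n,g_n,h_n)$ is free for the parameter $t_n$ for every $n$, then the triple of limits is free.
\end{itemize}
\end{lemma}

\subsection{Encoding an integer colouring}\label{sec:model}
Fix $t=v/u$ and a good $4$-colouring $\chi$ of the positive integers, or of $\Z\setminus\{0\}$. Take $0<\delta<1/(uv(1+\alpha+\beta))$. For each colour $A$, the set $(\chi^{-1}(A)+(-\delta,\delta))/n$ contains no real solution.

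Take the limits of these sets, with $t_n=t$ and with $\theta_0=(n)$ in $V$. Since $t$ is rational, $\Gamma$ acts on $\R\times G$ coordinatewise, by rational scalars. The four limits are positive on free sets $E_A$. Up to a null set, these cover $(0,\infty)\times N$, or $\R\times N$ in the signed case, where
\[
N=\{\xi\in G:\theta_0(\xi)\in\ee((-\delta,\delta))\}.
\]
Indeed, away from $r=0$ the four thickened classes together consist of the $r$ for which $nr$ is within $\delta$ of an integer.

Write $V=\Q\theta_0\oplus V'$. Then $G=(\mathbb A/\Q)\times G'$, where $\mathbb A$ is the ring of adeles and $G'$ is dual to $V'$. The set $N$ is the image of $(-\delta,\delta)\times\prod_p\Z_p\times G'$.

\section{General Results}
We prove Theorem~\ref{th:signed} in Section~\ref{sec:signed}, and use it to prove Theorem~\ref{th:main} in Section~\ref{sec:positive}.

First we fix $M$. Let $L=4\cdot27!$. The common complex zeros of $X^L-1$ and $(1+X)^L-1$ are the two primitive cube roots of unity, and they are simple. We may therefore choose a positive multiple $M$ of $4$ such that
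\begin{equation}\label{eq:M}
M(X^2+X+1)\in\bigl(X^L-1,\ (1+X)^L-1\bigr)\quad\text{in }\Z[X].
\end{equation}
From now on, $M\mid v$.

\subsection{Proof of Theorem~\ref{th:signed} (the nonzero integers)}\label{sec:signed}

\subsubsection{Local colourings}
Let $Y=\prod_{p\nmid uvw}\Z_p\times G'$, with $G'$ dual to a countable $\Q$-vector space. Consider a finite product $H$ of copies of $\R$, of fields $\Q_p$ with $p\mid uvw$, and of at most one copy of $Y$. Its \emph{core} is $\{0\}\times Y$ if $Y$ occurs, and $\{0\}$ otherwise. A \emph{local colouring} of $H$ consists of four free sets $E_A$ that cover almost all of a neighbourhood of the core.

A good $4$-colouring of $\Z\setminus\{0\}$ gives a local colouring of
\[
\R^2\times\prod_{p\mid uvw}\Q_p\times Y .
\]
To obtain it, pull back the sets of Section~\ref{sec:model} along the natural map to $\R\times G$, which is an equivariant local isomorphism. It therefore suffices to show that no $H$ has a local colouring. This follows from Lemmas~\ref{lem:single} and~\ref{lem:product} by induction on the number of factors.

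In a local colouring, only colours whose support contains $0$ occur near $0$. For generic $P$ near $0$, the six formal solutions show that no two of $P,e_1P,e_2P,e_3P$ share a colour. Thus all four supports contain $0$, and the same conclusion holds for generic $P$ near the core. In particular, such a point has a unique colour $\Phi(P)$.

By Lemma~\ref{lem:tile} and compactness, $\gamma\mapsto\Phi(\gamma P)$ agrees with a pattern on any prescribed finite subset of $\Gamma$, once the generic point $P$ is close enough to the core. Only boundedly many elements of $\Gamma$ are needed at a time, and we shrink neighbourhoods accordingly.

\subsubsection{A single factor}
\begin{lemma}\label{lem:single}
None of $\R$, $\Q_p$ with $p\mid uvw$, and $Y$ has a local colouring.
\end{lemma}

\begin{proof}
We use the fact that a measurable function invariant under a group of dilations is invariant, almost everywhere, under each element of its closure.

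\emph{The group $\R$.} Near $0$, the colouring is invariant under $\alpha^4$ and $\beta^4$, which are multiplicatively independent. It is therefore almost everywhere constant on some $(0,r)$. This contradicts $\Phi(\alpha x)\ne\Phi(x)$.

\emph{The group $\Q_p$, $p$ odd.} According as $p$ divides $w$, $u$, or $v$, we have $e_j\equiv1\pmod p$ for $j=1$, $2$, or $3$. Then $e_j$ lies in the closure of $\langle e_j^4\rangle$. So $\Phi(e_jx)=\Phi(x)$ on a small ball, a contradiction.

\emph{The group $\Q_2$.} Here $t\in4\Z_2$, so the closure of $\langle\alpha^4\rangle$ is $1+4t\Z_2$, which contains $1+t^2\Z_2$. For $k\in\{0,2\}$, consider the solution
\[
\bigl(x,\ -t^2\alpha^kx,\ \alpha(1-t\alpha^k)x\bigr).
\]
Since $\alpha(1-t\alpha^k)\in1+t^2\Z_2$, its first and last entries have the same colour for generic small $x$. Also $\psi_1(-t^2\alpha^2)=0$ and $\psi_2(-t^2)=\psi_3(-t^2)=0$. One choice of $k$ therefore makes the solution monochromatic.

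\emph{The group $Y$.} Let $f$ be the indicator of a colour. It is $\Gamma^4$-invariant and has mean $1/4$, so $\sum_{\theta\ne0}|\hat f(\theta)|^2=3/16$. Freeness gives
\[
0=\sum_\theta\hat f(\theta)\hat f(-\alpha\theta)\hat f(-\beta\theta)\ge\frac1{64}-\frac3{16}\max_{\theta\ne0}|\hat f(\theta)| .
\]
Hence $|\hat f(\theta)|\ge1/12$ for some $\theta\ne0$. By Parseval's identity, its $\Gamma^4$-orbit has at most $27$ elements, so $\Gamma^L$ fixes $\theta$. It follows that $\theta$ has finite order $m$ coprime to $uvw$, and that $t^L\equiv(1+t)^L\equiv1\pmod m$.

Since $M\mid v$, \eqref{eq:M} gives $t^2+t+1\equiv0\pmod m$. Thus $(-e_j)^3\equiv1\pmod m$ for all $j$. The group generated by the three elements $(-e_j)^3$ fixes $\theta$, and every $\psi_i$ maps it onto $\Z/4$. Averaging $f$ over this group modulo $\Gamma^4$ therefore leaves $\hat f(\theta)$ unchanged and produces the constant $1/4$. So $\hat f(\theta)=0$, a contradiction.
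\end{proof}

\subsubsection{Products}
\begin{lemma}\label{lem:product}
If $H'\times H''$ has a local colouring, then so does $H'$ or $H''$.
\end{lemma}

\begin{proof}
We may assume that $Y$ is not a factor of $H'$. Put
\[
U(\eta)=\{A:(0,\eta)\in\supp E_A\},\qquad U'(\xi)=\{A:(\xi,0)\in\supp E_A\}.
\]
Fix a generic $\eta$ near the core of $H''$. Throughout, $\xi\in H'$ is generic and sufficiently small in terms of $\eta$. Then $\Phi(a\xi,b\eta)\in U(b\eta)$ for the elements $a,b\in\Gamma$ that we use. Let $\tau_\xi$ be the pattern $\tau_\xi(\gamma)=\Phi(\gamma\xi,\gamma\eta)$. Both $\tau_\xi(\gamma)$ and $U(\gamma\eta)$ depend only on $\gamma$ modulo $\Gamma^4$.

For $k\ne j$, replace the entry $1$ of $S_k$ by $e_j$, and the entry $0$ by a suitable one of $e_j,e_k$. The result is one of $S_1',S_2',S_3'$. Using $S_k$ in the first coordinate and this solution in the second shows that $\Phi(\xi,e_j\eta)\ne\Phi(e_k\xi,e_k\eta)$. Only two colours remain for $(\xi,e_j\eta)$. After a dilation, this says
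\begin{equation}\label{eq:two}
\tau_{\xi/e_j}(\gamma)\in\{\tau_\xi(\gamma),\ \tau_\xi(\gamma/e_j)\}.
\end{equation}
Using $S_j$ in one coordinate and $S_j'$ in the other gives
\begin{align}
\tau_{\xi/e_j}(\gamma)=\tau_\xi(\gamma)=A&\ \Longrightarrow\ A\notin U(m_j\gamma\eta),\label{eq:U}\\
\tau_{\xi/e_j}(\gamma)=\tau_\xi(\gamma/e_j)=A&\ \Longrightarrow\ A\notin U'(m_j\gamma\xi/e_j).\label{eq:Up}
\end{align}

\emph{Case 1: for some generic $\eta$, every $U(\gamma\eta)$ contains all four colours.} By \eqref{eq:U}, the second alternative in \eqref{eq:two} always holds. Thus $\Phi(\xi,b\eta)$ does not depend on $b$. Since $(\eta,\eta,\alpha\beta\eta)$ is a solution, $\xi\mapsto\Phi(\xi,\eta)$ is a local colouring of $H'$.

\emph{Case 2: there is no such $\eta$.} For a pattern $\tau$ of type $i$, put $\tau^{[s]}(\gamma)=\tau(e_{i+1}^s\gamma)$. A pattern each of whose classes lies within two classes of $\tau$ also has type $i$. Consequently, for a fixed $s=\pm1$, a pattern that agrees at each point with $\tau$ or $\tau^{[s]}$ equals one of them. If $\tau=\tau_\xi$ has type $i$, then \eqref{eq:two} gives
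\begin{equation}\label{eq:shift}
\tau_{\xi/e_{i+1}}\in\{\tau,\tau^{[-1]}\},\qquad\tau_{\xi/e_{i+2}}\in\{\tau,\tau^{[1]}\}.
\end{equation}
Note also that $\psi_i(m_i)=2$ and $\psi_i(m_{i+1})=\psi_i(m_{i+2})=1$.

Call a pattern $\sigma$ \emph{admissible} if $\sigma(\gamma)\in U(\gamma\eta)$ for all $\gamma$. Every $\tau_\xi$ is admissible. If $\tau^{[-1]}$ were admissible, then \eqref{eq:U} and \eqref{eq:shift} would force $\tau_{\xi/e_{i+2}}=\tau^{[1]}$. Repeating the argument would give $\tau_{\xi/e_{i+2}^2}=\tau^{[2]}$. All four shifts would then be admissible, which is Case~1. So $\tau_\xi^{[-1]}$ is never admissible.

It follows that both patterns in \eqref{eq:shift} equal $\tau$. Hence $\tau_{\xi/a}=\tau_\xi$ for all $a=e_{i+1}^ke_{i+2}^l$ with $0\le k,l\le3$. By \eqref{eq:two}, the pattern $\tau_{\xi/e_i}$ has type $i$, so it has the same invariance.

Suppose that $\tau_{\xi/e_i}\ne\tau_\xi$. Then \eqref{eq:Up} applies with $j=i$ to some $\gamma$ and $A$, and it still applies when $\xi$ is replaced by any $\xi/a$. With $\xi'=m_i\gamma\xi/e_i$, we get $A\notin U'(\xi'/a)$ for all these $a$. But for generic $\eta'$ sufficiently near $0$, the colours $\Phi(\xi'/a,\eta'/a)\in U'(\xi'/a)$ include all four, since each $\psi_k$ is odd at $e_{i+1}$ or $e_{i+2}$. This is a contradiction.

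Thus $\tau_{\xi/e_j}=\tau$ for all $j$, and \eqref{eq:U} gives $U(\gamma\eta)\subseteq\{\tau(\gamma),\tau^{[1]}(\gamma)\}$. Any other small generic $\xi_1$ therefore has $\tau_{\xi_1}\in\{\tau,\tau^{[1]}\}$. The second value would make $\tau_{\xi_1}^{[-1]}$ admissible. So $\Phi(\xi,\eta)$ takes a single value $c(\eta)$ for all small generic $\xi$. Since $(\xi,\xi,\alpha\beta\xi)$ is a solution, the measurable function $c$ is a local colouring of $H''$.
\end{proof}

This completes the proof of Theorem~\ref{th:signed}.

\subsection{Proof of Theorem~\ref{th:main} (the positive integers)}\label{sec:positive}

\subsubsection{Dependence on size}
Suppose that $t\in[1/2,2/3]$ and that the positive integers have a good $4$-colouring. Take the sets $E_A\subseteq(0,\infty)\times G$ of Section~\ref{sec:model}, and empty those whose support misses $(0,0)$. The others still cover almost all of $(0,r_0)\times N$ for some $r_0>0$, after shrinking the neighbourhood $N$. Define the closed sets
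\[
D_A=\{r:(r,0)\in\supp E_A\},
\]
and put $\delta_0=10^{-3}$.

\begin{lemma}\label{lem:size}
For every sufficiently small $R>0$, some colour $A$ has $|D_A\cap(0,R)|\le(1-\delta_0)R$.
\end{lemma}

\begin{proof}
Suppose that this fails for arbitrarily small $R$. We construct a good $4$-colouring of an arbitrary finite set $Q\subset\Z\setminus\{0\}$. By compactness, this contradicts Theorem~\ref{th:signed}.

Choose a generic $\xi\in G$ near $0$, and abbreviate $(r,q\xi)$ to $[r,q]$. For $q\in Q\cup e_1Q\cup e_2Q\cup e_3Q$, the point $[r,q]$ is coloured for almost all $r<r_0$. Choose $R<r_0$ for which the conclusion fails. Take it so small that, for these $q$, each colour of a point $[r,q]$ with $r<R$ recurs at $[r',q]$ for arbitrarily small $r'$. The support of such a colour contains $[0,q]$.

Fix a generic $r\in(R/10,R/9)$. For $q\in Q$, let $A_1,A_2,A_3$ be colours of $[r,e_1q]$, $[\beta r,e_2q]$, and $[r/\alpha,e_3q]$. They are distinct, by the solutions
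\begin{gather*}
([r/\alpha,e_3q],[r/\alpha,e_3q],[\beta r,e_2q]),\qquad
([r/\alpha,e_3q],[0,e_1q],[r,e_1q]),\\
([0,e_2q],[r,e_1q],[\beta r,e_2q]).
\end{gather*}
Choose $r'<\delta_0R/2$ such that $[r'/\alpha,e_3q]$ has colour $A_3$. By $S_1,S_2,S_3$, a point $[s,q]$ has none of the colours $A_1,A_2,A_3$ if
\[
\alpha s+\beta r\in D_{A_1},\qquad\beta(r-s)/\alpha\in D_{A_2},\qquad(s-r')/\beta\in D_{A_3}.
\]
These conditions hold for $s\in(0,r)$ outside a set of measure at most
\[
(1/\alpha+\alpha/\beta+\beta)\delta_0R+r'\le5\delta_0R .
\]
Let $c(q)$ be the fourth colour. Suppose that $(q_1,q_2,q_3)$ is a solution in $Q$. Since $r/(\alpha\beta)>R/45>15\delta_0R$, there is an $s$ for which $[s,q_1],[s,q_2],[\alpha\beta s,q_3]$ have colours $c(q_1),c(q_2),c(q_3)$. These points form a solution, so the colours are not all equal.
\end{proof}

\subsubsection{Passing to the golden ratio}
By Proposition~\ref{prop:col}(a), only the assertion about $R_4$ remains. Suppose it is false. Then there are parameters $t_n=v_n/u_n<1/\ph$, tending to $1/\ph$, with $M\mid v_n$ and with good $4$-colourings of the positive integers. At $t=1/\ph$, the numbers $\alpha,\beta,\alpha\beta$ equal $\ph,\ph^2,\ph^3$.

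Take the corresponding sets $E_{A,n}$ and $D_{A,n}$. Dilating the real coordinate preserves freeness, so we may assume that $r_0\ge n$ and that Lemma~\ref{lem:size} holds for all $R\le n$. For $q\in\Gamma$, put
\[
C^q_{A,n}=\{r:(r,q(t_n)\xi_n)\in E_{A,n}\},\qquad C^0_{A,n}=D_{A,n}.
\]
Here $\xi_n$ is generic and so near $0$ that, for the first $n$ elements $q$ of $\Gamma$, the sets $C^q_{A,n}$ cover almost all of $(0,n)$ and $|(C^q_{A,n}\setminus D_{A,n})\cap(0,n)|<1/n$. This is possible because supports are closed. For every formal solution $(q_1,q_2,q_3)$,
\begin{equation}\label{eq:cross}
C^{q_1}_{A,n}\times C^{q_2}_{A,n}\times C^{q_3}_{A,n}\ \text{ contains no real solution.}
\end{equation}

Apply Lemma~\ref{lem:limit} to these sets. From now on, $G$ denotes the new compact module. The limits $F^q_A$ on $\R\times G$ form free triples along formal solutions. For $r>0$ and $q\in\Gamma$, they satisfy $\sum_AF_A^q\ge1$ and $F_A^q\le F_A^0$ almost everywhere.

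Let $U_A^q=\{\eta:(0,\eta)\in\supp F_A^q\}$. Placing $y$ or $x$ over $r=0$ shows that, for each formal solution, the triples
\begin{equation}\label{eq:slices}
\begin{gathered}
\bigl(F_A^{q_1}(r,\cdot),\ U_A^{q_2},\ F_A^{q_3}(\ph r,\cdot+\iota_\alpha(r))\bigr),\\
\bigl(U_A^{q_1},\ F_A^{q_2}(r,\cdot),\ F_A^{q_3}(\ph^2r,\cdot+\iota_\beta(r))\bigr)
\end{gathered}
\end{equation}
are free on $G$. Taking $x=y$ gives, for $q\in\Gamma$,
\begin{equation}\label{eq:diag}
F_A^q(r,\xi)\,F_A^{\alpha\beta q}(\ph^3r,\alpha\beta\xi+\iota_{\alpha\beta}(r))=0 .
\end{equation}

By Lemma~\ref{lem:size}, there are a colour $A_0$ and generic $r_k\to0^+$ with $\int_GF^0_{A_0}(r_k,\cdot)\le1-\delta_0$. Pass to a subsequence along which every $F_A^q(\ph^jr_k,\cdot)$, $j\in\Z$, has a weak limit $g^q_{A,j}\in L^2(G)$. Then
\begin{equation}\label{eq:deficit}
\int_Gg^0_{A_0,0}\le1-\delta_0 .
\end{equation}
The translations $\iota_\gamma(\ph^jr_k)$ tend to $0$, and convolution with a fixed bounded function is a compact operator on $L^2(G)$. So the freeness in \eqref{eq:slices} passes to the weak limits. Moreover, every $g^q_{A,i}$ vanishes off $U^q_A$. Hence, for all $i,j$ and each formal solution,
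\begin{equation}\label{eq:weak}
(g^{q_1}_{A,j},\,g^{q_2}_{A,i},\,g^{q_3}_{A,j+1})\quad\text{and}\quad(g^{q_1}_{A,i},\,g^{q_2}_{A,j},\,g^{q_3}_{A,j+2})\quad\text{are free.}
\end{equation}

\subsubsection{Monochromaticity analysis}
\begin{lemma}\label{lem:full}
We have $U_A^q=G$ for every colour $A$ and every $q\in\Gamma$.
\end{lemma}

\begin{proof}
We consider points $P=(q,\xi)\in\Gamma\times G$ with $\xi$ generic, and put $\gamma P=(\gamma q,\gamma\xi)$. ``Near $0$'' refers only to $\xi$, uniformly in $q$. Define the sets of colours
\[
W_j(P)=\{A:g^q_{A,j}(\xi)>0\},\qquad W(P)=\bigcup_jW_j(P),\qquad Z_j=\{A:0\in\supp g^0_{A,j}\}.
\]
Each $W_j(P)$ is nonempty, and $W_j(P)\subseteq Z_j$ for $P$ near $0$. We have three rules.
\begin{itemize}
\item[(R1)] $W_j(P)$ is disjoint from $W_{j+1}(\gamma P)$ for $\gamma\in\{\alpha\beta,\alpha e_1\}$, and from $W_{j+2}(\gamma P)$ for $\gamma\in\{\alpha\beta,\beta/e_1\}$. For $P$ near $0$, it is also disjoint from $W_{j+1}(\alpha P)$ and $W_{j+2}(\beta P)$.
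\item[(R2)] A colour in $W(P)\cap Z_j$ lies in none of $W_{j+1}(\beta P)$, $W_{j+2}(\alpha P)$, $W_{j-1}(P/e_1)$, and $W_{j-2}(e_1P)$.
\item[(R3)] If one of $W_j(P)$ and $W_{j+3}(\alpha\beta P)$ equals $\{A\}$, then the other omits $A$.
\end{itemize}
The first sentence of (R1) is \eqref{eq:weak} for $S_1',S_2',S_3'$. The second is \eqref{eq:weak} for $S_3,S_2$, with the zero at the unrestricted index $i$. Rule (R2) is \eqref{eq:weak} for $S_1,S_2,S_3$, with $P$ at the unrestricted index. Rule (R3) holds because $\sum_Ag^q_{A,j}\ge1$, while \eqref{eq:diag} gives $g^q_{A,j}(\xi)+g^{\alpha\beta q}_{A,j+3}(\alpha\beta\xi)\le1$.

For $P$ near $0$, (R1) shows that $W_j(P)\cup W_j(e_1P)$ is disjoint from both of
\begin{equation}\label{eq:unions}
W_{j-1}(P/\alpha)\cup W_{j+2}(\beta P),\qquad W_{j-2}(e_1P/\beta)\cup W_{j+1}(\alpha e_1P).
\end{equation}
For $W_j(e_1P)$ alone, this holds for every $P$. By (R3), each union in \eqref{eq:unions} has at least two colours.

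\emph{Step 1: some $Z_j$ omits a colour.} Otherwise, (R2) makes $W(P)$ disjoint from $W(e_1P)\cup W(e_2P)\cup W(e_3P)$. This union has at least three colours, since it contains $W_j(e_1P)$ and the first set in \eqref{eq:unions}. Hence every $W(P)$ is a singleton, and the four sets $W(P),W(e_kP)$ are distinct. Lemma~\ref{lem:tile} gives $W(\alpha^4P)=W(P)$.

The set of $\xi$ with $W(q,\xi)=\{A_0\}$ for some $q$ is thus $\alpha^4$-invariant and has positive measure. By ergodicity it has full measure. On it, $g^0_{A_0,0}\ge g^q_{A_0,0}=1$, contradicting \eqref{eq:deficit}.

\smallskip
Say that $A$ is \emph{repeated at $j$} if $A\in W_j(P)\cap W_j(e_1P)$ for points $P$ arbitrarily near $0$. In that case $A\in Z_j$, and (R2) gives $A\notin Z_{j+1}\cup Z_{j+2}$. If no colour is repeated at $j$, then $W_j(P)\cup W_j(e_1P)$ has at least two colours for $P$ near $0$. Any colour outside $Z_j$ then belongs to both unions in \eqref{eq:unions}.

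\emph{Step 2: some colour is repeated.} Suppose not, and take $A\notin Z_j$. Apply the preceding observation to the first union, at $P$ and at $e_1P$. Since $A$ is not repeated at $j-1$, we get $A\in W_{j+2}(Q)\cup W_{j+2}(e_1Q)$ for all $Q$ near $0$. By (R1), $A\notin W_{j+1}(Q)$ for all $Q$ near $0$. The second union now gives $A\in W_{j-2}(Q)$ for all $Q$ near $0$. So $A$ is repeated at $j-2$, a contradiction.

\emph{Step 3: a repetition at $j$ forces one at $j+1$.} Let $A$ be repeated at $j$, so that $A\notin Z_{j+1}\cup Z_{j+2}$. Suppose that nothing is repeated at $j+1$. The second union, at index $j+1$, gives $A\in W_{j-1}(Q)$ for all $Q$ near $0$. Then $A$ is repeated at $j-1$, contradicting $A\in Z_j$.

After shifting the indices, we may choose a repeated colour $c_j$ at each $j\ge0$. Any three consecutive $c_j$ are distinct.

\emph{Step 4: $W_j(P)=\{c_j\}$ near $0$, for each $j\ge2$.} Suppose first that $c_{j+3}=c_j=A$. Then $Z_{j+3}\subseteq\{A,B\}$, where $B$ is the colour other than $A,c_{j+1},c_{j+2}$. By (R3), if $P$ is near $0$ and $A\in W_j(P)$, then $B\in W_{j+3}(\alpha\beta P)$. So $B$ is also repeated at $j+3$. This forces $Z_{j+4}=\{c_{j+1}\}$, which contradicts (R3) at index $j+1$.

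Thus any four consecutive $c_j$ are distinct, however they were chosen. In particular, $c_j$ is the only colour repeated at $j$. For $j\ge2$, we have $Z_j\subseteq\{c_j,c_{j+1}\}$. If $c_{j+1}\in W_j(P)$ for points arbitrarily near $0$, then (R1) gives
\[
W_{j+1}(\alpha P)=W_{j+1}(e_1\alpha P)=\{c_{j+2}\}.
\]
This would make $c_{j+2}$ repeated at $j+1$, so the assertion follows.

\emph{Step 5: from a neighbourhood to all of $G$.} By Step 4 for $2\le j\le5$, the set $W(P)$ contains every colour when $P$ is near $0$. Apply (R2) at $P/\beta$, $P/\alpha$, and $e_1P$. It excludes $c_{j-1},c_{j-2},c_{j+1}$ from $W_j(P)$. So on one fixed neighbourhood of $0$, we have $W_j(P)=\{c_j\}$ for all $j\ge2$.

By (R1) and (R3), the property that $W_j(P)=\{c_j\}$ for all large $j$ passes from $P$ to $\alpha\beta P$. Since $\alpha\beta$ is ergodic on $G$, the property holds for every $q$ and almost every $\xi$. Each closed set $U^q_A$ therefore has full measure, and equals $G$.
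\end{proof}

For generic $r>0$, let $K(r)$ be the nonempty set of colours $A$ such that $F_A^q(r,\cdot)$ has positive integral for some $q\in\Gamma$. Use \eqref{eq:slices} with multiples of $S_1$. By Lemma~\ref{lem:full}, if $A\in K(r)$, then $F_A^0$ vanishes almost everywhere over $\ph r$ and $\ph^2r$. Hence $K(r),K(\ph r),K(\ph^2r)$ are pairwise disjoint. Also, if $K(r)=\{A\}$, then $A\notin K(\ph^3r)$ by \eqref{eq:diag}.

If $K(r)$ had two colours, then $K(r/\ph)$ and $K(\ph^2r)$ would be the same singleton, which is impossible. So $K(r)=\{c(r)\}$ for a measurable colouring $c$. For every $q\in\Gamma$, the function $F^q_A(r,\xi)$ is the indicator of $c(r)=A$. The next lemma, proved in Appendix~\ref{app:golden}, identifies $c$.

\begin{lemma}\label{lem:golden}
Let $c$ be a measurable $4$-colouring of $(0,\infty)$ whose classes are free for $z=\ph x+\ph^2y$. Suppose that $c(r),c(\ph r),c(\ph^2r),c(\ph^3r)$ are distinct for almost every $r$. Then, after a dilation and a renaming of colours, $c(r)=\lfloor\log_\ph r\rfloor\bmod4$ almost everywhere.
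\end{lemma}

\subsubsection{The contradiction}
Make this dilation and renaming, and put $I_A=\bigcup_{j\equiv A\ (4)}(\ph^j,\ph^{j+1})$. The continuous function $1_{\ph I_A}*1_{\ph^2I_A}$ is positive on $(0,\infty)\setminus\overline{I_A}$. For $A=0$, for instance, small values of $y$ cover $(\ph,\ph^2]$, small values of $x$ cover $(\ph^2,\ph^3]$, and $x,y\in(1,\ph)$ cover $(\ph^3,\ph^4)$.

By Lemma~\ref{lem:limit}(b), both $C^1_{A,n}$ and $C^{e_1}_{A,n}$ converge to $I_A$ locally in $L^1$. The convolutions of their dilates by $\alpha(t_n)$ and $\beta(t_n)$ therefore converge locally uniformly. Now use \eqref{eq:cross} with $S_1$. For most $n$, every $r\in D_{A,n}\cap[1,\ph^{10}]$ satisfies
\begin{equation}\label{eq:near}
j-0.1<\log_\ph r<j+1.1\qquad\text{for some }j\equiv A\pmod4 .
\end{equation}
Fix such an $n$, with $r_0>\ph^{10}$, for which $t=t_n$ has $|\log_\ph\alpha-1|<0.1$ and $|\log_\ph(\alpha\beta)-3|<0.1$.

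Return to the sets $E_{A,n}$. By compactness, \eqref{eq:near} also holds for $P=(r,\xi)\in E_{A,n}$ when $r\in[1,\ph^{10}]$ and $\xi$ is near $0$. Choose one colour for each such point, and let $J(P)$ be the corresponding integer $j$. The size estimates give $J(\alpha P)\ge J(P)$ and $J(\alpha\beta P)\le J(P)+4$. Equality would make $(P,0,\alpha P)$ or $(P,P,\alpha\beta P)$ a forbidden solution. Hence
\[
J(\alpha P)\ge J(P)+1,\qquad J(\alpha\beta P)\le J(P)+3 .
\]
Put $\rho=\beta/\alpha^2=1/(t+t^2)$. Then
\[
J(\rho P)+3\le J(\alpha^3\rho P)=J(\alpha\beta P)\le J(P)+3,
\]
so $J(\rho P)\le J(P)$.

Since $t<1/\ph$, we have $0<\log_\ph\rho<0.4$. Start with a generic $P$ having $1<\log_\ph r<1.1$, so that $J(P)\le1$. Multiply by $\rho$ until $3<\log_\ph r<4$, where $J\ge2$. Only finitely many points are involved, so the initial $\xi$ can be chosen to keep them all in the required neighbourhood. As $J$ never increases along this sequence, we have a contradiction. This proves Theorem~\ref{th:main}.\qed

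\section{Conclusion}
We have shown that infinitely many equations $ax+by=cz$ have degree of regularity exactly four. Together with \cite{fk}, this places the least admissible $\Delta(3)$ between $5$ and $24$.

The integer $M$ can in principle be computed from \eqref{eq:M}. Our argument gives no value of $\varepsilon$, and hence no explicit equation over the positive integers and no numerical bound on its Rado number. It would be interesting to find a small example with a SAT solver. Whether some nonregular three-variable equation is $5$-regular remains open.

\appendix
\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
(a) For $\theta\in V$, write $\gamma\theta=\theta'+\kappa$, with $\theta'\in V$ and $\kappa\in O$. The dual action has the stated form, where $\theta(\gamma\xi)=\theta'(\xi)$ and $\theta(\iota_\gamma(r))=\ee(r\lim\kappa_n)$. If $|\gamma(t_\infty)|\ne1$ and $k\ge1$, then $(\gamma^k-1)\theta\in O$ implies $\theta\in O$. So no nontrivial character of $G$ has a finite orbit, and $\gamma$ is ergodic.

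(b) Call a finite sum $P(r,\xi)=\sum_\theta h_\theta(r)\theta(\xi)$, with $h_\theta\in C_c(\R)$, a \emph{polynomial}. Put $P_n(r)=\sum_\theta h_\theta(r)\ee(\theta_nr)$. By construction,
\[
\int P_n\to\int P,\qquad\int f_n\overline{P_n}\to\int F\overline P .
\]
Testing against $|P|^2$, and using the density of polynomials, proves that inequalities pass to the limit. If $F$ is an indicator of $r$ alone, then $f_n\to F$ weakly. Since $0\le f_n\le1$, the convergence holds locally in $L^1$.

(c) Multiply the three sequences and their limits by continuous compactly supported cutoffs. Choose a polynomial $P$, supported over a fixed bounded interval, with $\|F-P\|_2<\delta$. For any $\theta\in{}^*\R$, the limit of $\int(f_n-P_n)\ee(-\theta_nr)\,dr$ is $0$ if $\theta\notin V+O$. Otherwise it is a Fourier coefficient of $F-P$. Choosing maximizing frequencies $\theta_n$ gives
\[
\lim\|\widehat{f_n-P_n}\|_\infty\le C\delta,
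\]
where $C$ depends only on the interval.

By Plancherel's theorem, the integral defining freeness is bounded by a constant times the Fourier supremum norm of any one function and the $L^2$ norms of the other two. The corresponding integral on $\R\times G$ is continuous in $L^2$ on fixed compact sets. It therefore suffices to prove that the integrals converge for monomials.

For monomials with frequencies $\theta_1,\theta_2,\theta_3$, the phase is $(\theta_1+\alpha\theta_3)x+(\theta_2+\beta\theta_3)y$. If either coefficient is infinite, the real integrals tend to $0$, and the integral on $\R\times G$ is $0$. Otherwise they converge to that integral, by dominated convergence and the formula in (a).\qed

\section{Proof of Lemma~\ref{lem:golden}}\label{app:golden}
Fix a colour class $A$, and put $A_i=\ph^{-i}A$. Up to null sets, $A$ is $\ph^4$-invariant and the sets $A_i$, $i\in\Z/4$, partition $(0,\infty)$.

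Let $E$ be the open set where $1_{\ph A}*1_{\ph^2A}>0$. It meets $A$ in a null set. Since $A$ has positive lower density at $0$, the set $E$ contains $\ph x,\ph^2x,\ph^3x$ for every density point $x$ of $A$. Thus $E$ is the complement of $A$ almost everywhere, and $A$ agrees almost everywhere with the open set $\ph E\cap\ph^2E\cap\ph^3E$. Replace $A$ by the largest open set that agrees with it almost everywhere. Now $A$ contains no solution at all. Call the components of the sets $A_i$ \emph{blocks}.

If $(p,p')$ is a block of $A_i$, then
\begin{equation}\label{eq:zones}
(p,p')+\ph^{1-i}A\ \text{ misses }A_{i+1},\qquad(p,p')+\ph^{-1-i}A\ \text{ misses }A_{i+2}.
\end{equation}
As $A$ accumulates at $0$, some interval $I=(p',p'+\sigma)$ misses both $A_{i+1}$ and $A_{i+2}$. We claim that any such $I$ lies in $A_{i-1}$. A block of $A_{i-1}$ cannot end inside $I$: just after its end, \eqref{eq:zones} would also exclude $A_i$, so the block would extend. Thus $A_{i-1}\cap I$ is a final segment of $I$, possibly empty. The rest of $I$ lies almost everywhere in $A_i$, so it is empty by the maximality of $(p,p')$. Hence each block of $A_i$ is followed immediately by a block of $A_{i-1}$.

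Suppose that $A$ meets every interval whose endpoints have ratio greater than $\ph$. Put $\ell=p'-p$. For $0<\sigma<\ph\ell$, every dilate of $A$ meets $(\sigma,\sigma+\ell)$. So $p'+\sigma$ lies in both sumsets in \eqref{eq:zones}, and the next block has length at least $\ph\ell$. Successive blocks $(p_k,p_{k+1})$, of lengths $\ell_k$, then satisfy $\ell_k\to\infty$ and $p_k\le p_0+\ph\ell_k$. Hence $p_{k+3}/p_k>\ph$ for large $k$. But $(p_k,p_{k+3})$ misses one of the dilates $A_j$, a contradiction.

So some interval of ratio greater than $\ph$ misses $A$. It meets at most three blocks. The set of endpoints of blocks is $\ph$-invariant, so it has some fixed number $m\le2$ of elements in each interval $[s,\ph s)$. Crossing an endpoint lowers the index by one, while $\ph A_i=A_{i-1}$. Therefore $m\equiv1\pmod4$, and $m=1$.

It follows that $A=\bigcup_j(s\ph^{4j},s\ph^{4j+1})$ for some $s>0$. The four colour classes all have this form and partition $(0,\infty)$ up to a null set, which gives the stated colouring.\qed

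\end{document}
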